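# Wasserstein Acceleration by Contraction: A Short Proof of Fourier Consistency for Neural Wasserstein Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

The acceleration of a moving population can be estimated by fitting its velocity in a finite dictionary and differentiating the fit. Differentiation can destroy accuracy, so consistency requires control of the velocity error together with its time and space derivatives. For Fourier dictionaries with cutoff $N$ and velocities in $H^s$, Banerjee, Lee and Moosmüller proved velocity error $O(N^{-s})$ and acceleration error $O(N^{1-s})$. Their proof combines two coercivity arguments, two truncation bounds and two inverse inequalities. We replace these with one contraction estimate, in a Sobolev norm whose weights are constant below the cutoff. The hypotheses are unchanged, and the same estimate gives rates in every Sobolev norm from $L^2$ to $H^s$. A short additional argument improves the rate for the acceleration energy to $O(N^{-s})$ when $s\ge2$.

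## 1 Introduction

An accurate velocity need not have an accurate derivative. This matters for Neural Wasserstein Splines (Banerjee et al., 2026), which regularize a curve of distributions by projecting its velocity onto finitely many gradient fields and penalizing the material derivative of the projection. The penalty is justified by a consistency theorem, their Theorem 3: as a Fourier dictionary grows, the surrogate converges to the intrinsic Wasserstein acceleration at an explicit rate. That theorem is the main analytic result of their paper and the subject of this one.

The difficulty is that the projection is weighted by a density that moves in time and has no assumed spatial smoothness. Least squares controls the velocity error only in $L^2$. The acceleration also involves the time derivative of that error, its spatial derivative, and a product that requires a uniform bound. The original proof estimates these four quantities in turn.

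We obtain all four from one inequality. Comparing the density with a constant gives a fixed-point equation for the error, and a single norm both makes this equation contractive and controls everything the acceleration requires.

**Contributions.** **(i) A one-estimate proof.** We prove the consistency theorem at full strength, with velocity rates in all intermediate Sobolev norms (Theorem 1). The whole proof is Appendix A.1. **(ii) The moving-Gram bias from the same identity.** The known limit of the uncorrected acceleration follows without a further variational argument (Corollary 2). **(iii) A faster energy rate.** The acceleration energy converges one order faster than previously stated when $s\ge2$, which always holds in dimensions $d\ge2$ (Corollary 3).

### 1.1 Related work

**Wasserstein acceleration.** Tangent velocities of measure-valued curves are developed by Ambrosio et al. (2008), and second-order interpolation models by Benamou et al. (2019). The surrogate, its consistency theorem and its moving-Gram bias are due to Banerjee et al. (2026), whose proof of consistency is the only earlier one we know. We keep their last step, an expansion of the quadratic term in the acceleration, and replace the error analysis before it.

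**Galerkin estimates.** Their analysis follows a classical route: quasi-optimality by coercivity (Céa, 1964), time differentiation of an elliptic projection (Wheeler, 1973), and inverse inequalities for trigonometric polynomials (Canuto et al., 2006). That route estimates the error in the energy norm and then transfers the result to other norms. We work in the final norm from the start.

**Reference media and adapted norms.** Rewriting a coercive equation as a contraction goes back at least to Zarantonello (1960). Subtracting a constant reference coefficient underlies the Lippmann–Schwinger scheme of Moulinec and Suquet (1998). Vondřejc et al. (2014) identify that scheme with a Fourier–Galerkin method, and Schneider (2015) proves convergence for discontinuous coefficients. Our error identity is an instance of this idea. Our spatial norm is equivalent to a parameter-dependent Sobolev norm (Agranovich and Vishik, 1964), and giving a derivative a small weight to preserve a contraction is a standard device. What we add is their combination, with weights exactly constant on the trial frequencies, so that the $L^2$ contraction survives in $H^s$ for a merely bounded density.

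## 2 Preliminaries

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure and times $t\in[0,1]$. For $k\in\mathbb Z^d$, write $|k|=\max_i|k_i|$. A vector field $u$ has Fourier coefficients $\hat u_k$, spatial Jacobian $Du$, and Sobolev norms

$$
\|u\|_{H^r}^2=\sum_k\max(1,|k|)^{2r}\,\|\hat u_k\|^2 .
$$

For $s>1+d/2$, the Cauchy–Schwarz inequality gives the usual embedding

$$
\|u\|_\infty+\|Du\|_\infty\le C\sum_k\max(1,|k|)\,\|\hat u_k\|\le C'\|u\|_{H^s}. \tag{1}
$$

**Intrinsic velocity and acceleration.** Let $\mathcal G$ be the $L^2$ closure of the gradients of smooth periodic functions. It consists of the fields with $\hat u_k\in\mathbb Ck$ for every $k$. For densities $0<m\le\rho_t\le M$, the tangent velocity is the field $v_t\in\mathcal G$ that solves

$$
\partial_t\rho+\nabla\cdot(\rho v)=0 \tag{2}
$$

weakly. Its acceleration is $a=\partial_tv+(Dv)v$, with energy $\mathcal A=\int_0^1\|a\|_{\rho_t}^2\,dt$, where $\|\cdot\|_{\rho_t}$ is the norm of $L^2(\rho_t)$.

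**The differentiated projection.** Fix time-independent potentials $f=(f_j)$, and let $F$ be the matrix with columns $\nabla f_j$. The exact moments are $A=\int F^\top F\,\rho$ and $b=\int F^\top v\,\rho$. For a time-independent ridge $\lambda$, solve

$$
(A+\lambda I)c=b,\qquad (A+\lambda I)\dot c=\dot b-\dot Ac. \tag{3}
$$

The fitted velocity is $v_F=Fc$. The surrogate acceleration is its material derivative,

$$
a_F=\partial_tv_F+(Dv_F)v_F=F\dot c+DF[Fc]\,c,
$$

where $DF[u]$ is the derivative of $F$ in the direction $u$.

**Fourier dictionaries.** For an integer $N\ge1$, let $V_N$ be the span of $k\cos(k\cdot x)$ and $k\sin(k\cdot x)$ for $0<|k|\le N$. Let $P$ be the unweighted $L^2$-orthogonal projection onto $V_N$. On $\mathcal G$, it simply deletes the frequencies $|k|>N$.

Take the columns of $F$ to be an unweighted orthonormal basis of $V_N$, and write $v_N,a_N,\mathcal A_N$ for the resulting velocity, acceleration and energy. Since $A\succeq mI$, the vector $c$ is well defined for every $\lambda\ge0$, and it is $C^1$ in time whenever $A$ and $b$ are. The first system in (3) is the coordinate form of

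$$
P(\rho v_N)+\lambda v_N=P(\rho v). \tag{4}
$$

## 3 Consistency by Contraction

The argument has two ingredients, an identity and a norm. We introduce them here and verify their properties in Appendix A.1.

### 3.1 From the normal equation to an error identity

For a constant density and zero ridge, the fit is Fourier truncation. In general we compare $\rho$ with its upper bound $M$. The error $e=v_N-v$ then satisfies

$$
(M+\lambda)\,e=P\big[(M-\rho)e\big]-\lambda v-M(I-P)v. \tag{5}
$$

The last two terms are the ridge bias and the unresolved tail of $v$. Because $0\le M-\rho\le M-m$, the first term on the right can be absorbed into the left side in $L^2$.

### 3.2 From the cutoff to a norm

Multiplication by $\rho$ need not preserve $H^s$. In (5), however, it is followed by $P$, so we choose a norm that is a multiple of the $L^2$ norm on the range of $P$. Fix $\tau>0$ with $\tau\sup_t\|\partial_t\rho\|_\infty\le m/2$, and at each time set

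$$
\|u\|_N^2=\sum_k\max(N,|k|)^{2s}\,\|\hat u_k\|^2,
\qquad
\|u\|_{N,\tau}=\|u\|_N+\tau\|\partial_tu\|_N. \tag{6}
$$

A bound on $\|e\|_{N,\tau}$ that is uniform in $N$ says at once that $e$ and $\partial_te$ are $O(N^{-s})$ in $L^2$, $O(N^{1-s})$ in $H^1$, and bounded in $H^s$.

### 3.3 Theoretical guarantees

Proofs are in Appendix A. Constants $C$ do not depend on $N$ or $t$.

**Does the surrogate converge to the intrinsic acceleration?** Yes. With $r=0$, the following is Theorem 3 of Banerjee et al. (2026).

**Theorem 1 (Fourier consistency).** *Let $s>1+d/2$. Suppose that $\rho\in C^1([0,1];L^\infty(\mathbb T^d))$, that $0<m\le\rho_t\le M$, and that the tangent velocity $v\in C^1([0,1];H^s(\mathbb T^d))$ is a periodic gradient at each time. Use exact moments and a time-independent ridge $\lambda=\lambda_N\in[0,C_0N^{-s}]$. Then, for $0\le r\le s$,*

$$
\sup_t\big(\|v_N-v\|_{H^r}+\|\partial_tv_N-\partial_tv\|_{H^r}\big)\le CN^{r-s}, \tag{7}
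$$

*and*

$$
\sup_t\|a_N-a\|_{\rho_t}\le CN^{1-s},\qquad |\mathcal A_N-\mathcal A|\le CN^{1-s}. \tag{8}
$$

**What if the Gram matrix is treated as constant?** The estimate converges to a different field. Let $a_N^{\rm omit}$ be the acceleration obtained by deleting $-\dot Ac$ from (3), and let $\Pi_\rho$ be the $L^2(\rho_t)$-orthogonal projection onto $\mathcal G$. Applying (5) to a different target field recovers the limit in Corollary 4 of Banerjee et al. (2026).

**Corollary 2 (Moving-Gram bias).** *Under the hypotheses of Theorem 1, at each time,*

$$
a_N^{\rm omit}\longrightarrow a+\Pi_\rho\big[(\partial_t\rho/\rho)\,v\big]\qquad\text{in }L^2(\rho_t).
$$

**Must the energy lose a power of $N$?** Not when $s\ge2$. The loss in (8) comes from one derivative of $e$ along the flow, and the continuity equation moves that derivative onto $a$.

**Corollary 3 (Faster energy convergence).** *Under the hypotheses of Theorem 1, if $s\ge2$, then $|\mathcal A_N-\mathcal A|\le CN^{-s}$.*

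**What holds for a general dictionary?** Banerjee et al. (2026) also prove representation invariance and stability under moment errors. Their proofs of these two facts are already short. Appendices A.4 and A.5 give essentially the same arguments, so that all four of their formal results are covered here. Theorem 1 uses neither.

## 4 What Does the Contraction Replace?

Table 1 lists the four estimates needed before the acceleration can be expanded.

**Table 1: Four estimates from one.** The middle column describes the proof of Banerjee et al. (2026).

| Quantity | Original proof | Present proof |
|---|---|---|
| $e$ in $L^2$ | Split off $v_N-Pv$, test the normal equations with it, and apply coercivity and $L^2$ truncation | (7) with $r=0$ |
| $\partial_te$ in $L^2$ | Differentiate the normal equations, split and test again, and insert the first estimate | (7) with $r=0$ |
| $De$ in $L^2$ | $H^1$ truncation and an $L^2\to H^1$ inverse inequality | (7) with $r=1$ |
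| Uniform bound on the fit | An $L^2\to L^\infty$ inverse inequality and Sobolev embedding | (7) with $r=s$, and (1) |

Every entry in the last column comes from taking the norm of (5) once. The auxiliary errors, both testing arguments and the $L^\infty$ inverse inequality disappear. What remains of truncation and of the $H^1$ inverse inequality is a comparison of the numbers $\max(1,|k|)$ and $\max(N,|k|)$.

## 5 Discussion and Conclusion

Fourier consistency reduces to a contraction once the norm is adapted to the cutoff. Further time derivatives need no induction. If $\rho$ and $v$ are $C^p$ in time, use the norm $\sum_{j=0}^p\tau^j\|\partial_t^ju\|_N/j!$, with $\tau$ so small that $\sum_{j=1}^p\tau^j\sup_t\|\partial_t^j\rho\|_\infty/j!\le m/2$. Leibniz's rule gives the same contraction factor, and hence (7) for all time derivatives up to order $p$.

As in the original theorem, the moments are exact, the density is bounded below, and the dictionary is fixed. Sampling error and learned potentials require a separate analysis.

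### AI use statement

The arguments and text of this paper were produced by an AI system.

## A Proofs

### A.1 Fourier approximation

**Proof of Theorem 1.** Put $e=v_N-v\in C^1([0,1];H^s)$.

*Identity.* Equation (4) and the relation $Pv_N=v_N$ say that

$$
\lambda e=-P(\rho e)-\lambda v,\qquad e=Pe-(I-P)v.
$$

Adding $M$ times the second equation to the first gives (5).

*Contraction.* The weight $w_k=\max(N,|k|)^s$ in (6) equals $N^s$ for $|k|\le N$ and is never smaller. Hence, for bounded $g$,

$$
\|P(gu)\|_N=N^s\|P(gu)\|_{L^2}\le\|g\|_\infty\|u\|_N.
$$

By the product rule and the choice of $\tau$,

$$
\big\|P[(M-\rho)e]\big\|_{N,\tau}
\le(M-m)\|e\|_{N,\tau}+\tau\|\partial_t\rho\|_\infty\|e\|_N
\le\big(M-\tfrac m2\big)\|e\|_{N,\tau}.
$$

Taking norms in (5) therefore gives

$$
\tfrac m2\|e\|_{N,\tau}
\le\lambda\|v\|_{N,\tau}+M\|(I-P)v\|_{N,\tau}
\le(C_0+M)\big(\|v\|_{H^s}+\tau\|\partial_tv\|_{H^s}\big). \tag{9}
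$$

The last step holds because $w_k\le N^s\max(1,|k|)^s$ for all $k$, while $(I-P)v$ and its time derivative contain only frequencies $|k|>N$, where $w_k=|k|^s$. Since $\max(1,|k|)^r\le N^{r-s}w_k$ for $0\le r\le s$, inequality (9) proves (7).

*Acceleration and energy.* Expand

$$
a_N-a=\partial_te+(Dv_N)e+(De)v. \tag{10}
$$

By (1) and the case $r=s$ of (7), $v$ and $Dv_N$ are uniformly bounded. The first two terms are thus $O(N^{-s})$ in $L^2$ by the case $r=0$, and the third is $O(N^{1-s})$ by the case $r=1$. As $\rho\le M$, this proves the first bound in (8). The second follows by applying Cauchy–Schwarz to

$$
\mathcal A_N-\mathcal A=\int_0^1\!\!\int\rho\,(a_N-a)\cdot(a_N+a),
$$

since $a$, and hence $a_N$, is uniformly bounded in $L^2$. ∎

### A.2 The moving-Gram bias

For any dictionary with $A+\lambda I$ invertible, deleting $-\dot Ac$ from (3) adds $F(A+\lambda I)^{-1}\dot Ac$ to the acceleration. Corollary 2 identifies the Fourier limit of this term.

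**Proof of Corollary 2.** Fix $t$ and set $y=\partial_tv+\Pi_\rho[(\partial_t\rho/\rho)v]\in\mathcal G$. The columns of $F$ lie in $\mathcal G$, so

$$
\dot b=\int F^\top\partial_t(\rho v)=\int F^\top y\,\rho.
$$

Thus $y_N=F(A+\lambda I)^{-1}\dot b$ satisfies (4), and hence (5), with $(y_N,y)$ in place of $(v_N,v)$. Taking $L^2$ norms in (5) gives

$$
m\|y_N-y\|_{L^2}\le\lambda\|y\|_{L^2}+M\|(I-P)y\|_{L^2}\longrightarrow0.
$$

By Theorem 1, $a_N^{\rm omit}=a_N+y_N-\partial_tv_N$ converges to $a+y-\partial_tv$. ∎

The bias can be nonzero, as a variant of the example of Banerjee et al. (2026) shows. On the circle, $\rho_t=1+\frac t2\cos x$ has tangent velocity $v=-\sin x/(2\rho_t)$. At $t=0$, the field $(\partial_t\rho/\rho)v=-\frac18\sin2x$ is a nonzero periodic gradient, so $\Pi_\rho$ fixes it.

### A.3 The faster energy rate

**Proof of Corollary 3.** Since $s\ge2$, the Jacobian $Da=D\partial_tv+(D^2v)v+(Dv)^2$ is bounded in $L^2$, uniformly in time, by (1). The weak form of (2) is

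$$
\int\varphi\,\partial_t\rho=\int\rho\,v\cdot\nabla\varphi .
$$

It holds at every time by continuity, and for every $\varphi\in H^1$ by density. Because $e$ is $C^1$ in space, we may take $\varphi=a\cdot e$, which gives

$$
\int\rho\,a\cdot(De)v=\int\big(\partial_t\rho\;a-\rho\,(Da)v\big)\cdot e=O(N^{-s}).
$$

The other two terms in (10) are $O(N^{-s})$ in $L^2$. Consequently, uniformly in time,

$$
\|a_N\|_{\rho_t}^2-\|a\|_{\rho_t}^2
=2\int\rho\,a\cdot(a_N-a)+\|a_N-a\|_{\rho_t}^2
=O(N^{-s}+N^{2-2s}).
$$

Now use $2-2s\le-s$ and integrate over $[0,1]$. ∎

### A.4 Representation invariance

In this subsection and the next, the state space is $\mathbb R^d$, the dictionary is arbitrary but fixed, $\lambda>0$, and no density is needed. A *lift* of $(\rho_t)$ is a random path $X_t$ with law $\rho_t$ at each time. Its moments $A$ and $b$ are the expectations of $F(X_t)^\top F(X_t)$ and $F(X_t)^\top\dot X_t$. Its moments $\dot A$ and $\dot b$ are the expectations of the pathwise derivatives of these two quantities.

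**Condition (R).** The paths are almost surely $C^2$ and the potentials are $C^3$. On compact time intervals, an integrable random variable dominates $f(X_t)$ with its first two time derivatives, and $F(X_t)^\top F(X_t)$ with its first.

**Proposition 4** (Banerjee et al., 2026, Proposition 1). *All lifts of a given curve that satisfy (R) have the same moments $A,b,\dot A,\dot b$, the same fields $v_F,a_F$, and the same surrogate energy.*

**Proof.** Let $G(t)=\int F^\top F\,d\rho_t$ and $h(t)=\int f\,d\rho_t$. The chain rule and dominated convergence give $(A,\dot A,b,\dot b)=(G,G',h',h'')$, which depends only on the curve. Since $A+\lambda I$ is positive definite, (3) then determines both fields and the energy. ∎

### A.5 Stability under moment errors

Fix a time. Let hats denote perturbed moments and the quantities computed from them by (3), with the same dictionary and ridge. Write $\delta_A=\|\hat A-A\|$, and likewise for the other moments, using Euclidean and operator norms. Let $\kappa\ge\lambda$ be the least eigenvalue of $H=A+\lambda I$.

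**Theorem 5** (Banerjee et al., 2026, Theorem 2). *If $\delta_A<\kappa$, then*

$$
\|\hat c-c\|\le R_0:=\frac{\delta_b+\delta_A\|c\|}{\kappa-\delta_A},
$$

$$
\|\widehat{\dot c}-\dot c\|\le R_1:=\frac{\delta_{\dot b}+\delta_{\dot A}\|c\|+(\|\dot A\|+\delta_{\dot A})R_0+\delta_A\|\dot c\|}{\kappa-\delta_A}.
$$

*At any point where $\|F\|\le K_0$ and $\|DF[u]\|\le K_1\|u\|$ for all $u$,*

$$
\|\hat a_F-a_F\|\le K_0R_1+K_0K_1(2\|c\|+R_0)R_0.
$$

**Proof.** The matrix $\hat H=\hat A+\lambda I$ satisfies $\|\hat Hz\|\ge(\kappa-\delta_A)\|z\|$, so it is invertible. If $Hx=y$ and $\hat H\hat x=\hat y$, taking $z=\hat x-x$ gives

$$
(\kappa-\delta_A)\|\hat x-x\|\le\|\hat y-y\|+\delta_A\|x\|.
$$

The choice $y=b$ yields $R_0$. The choice $y=\dot b-\dot Ac$ yields $R_1$, because then

$$
\|\hat y-y\|\le\delta_{\dot b}+\delta_{\dot A}\|c\|+(\|\dot A\|+\delta_{\dot A})R_0.
$$

Finally, the bilinear map $B(p,q)=DF[Fp]\,q$ has norm at most $K_0K_1$, and

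$$
\hat a_F-a_F=F(\widehat{\dot c}-\dot c)+B(\hat c,\hat c-c)+B(\hat c-c,c).
$$

Since $\|\hat c\|\le\|c\|+R_0$, the last bound follows. ∎
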